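\documentclass[prb,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}{\par\noindent\textit{Proof.} }{\hfill$\square$\par\medskip}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\title{Unique Gibbs state and exponential decay in the three-dimensional\\ $m$-component spin glass with weak bonds and large $m$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the nearest-neighbour spin glass with $m$-component spins on the cubic lattice. The couplings are independent, symmetric and bounded, and have enough weight near zero. An example is any density comparable to $|J|^{\gamma-1}$ on $[-1,1]$ with $\gamma<1/6$. We prove that for $m=\infty$ the correlations decay exponentially at every positive temperature. We also prove that for every $T_0>0$ and every sufficiently large finite $m$ the Gibbs state is almost surely unique, with exponential decay, at all $T\ge T_0$. The transition temperature therefore tends to zero as $m\to\infty$, in units in which it stays positive for the ferromagnet. The same holds for a dense $G_\delta$ set of symmetric distributions on $[-1,1]$. For bounded symmetric unimodal distributions we show that the only alternative is a spectrum of the inverse susceptibility matrix with edge exponent $\nu=0$. The Gaussian and $\pm J$ distributions themselves are not covered.
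\end{abstract}

\maketitle

\section{Introduction}
The limit of many spin components is one of the few simplifications of the Edwards-Anderson model which retain both the lattice and the frustration. In the fully connected model it leads to a phase transition by generalized Bose-Einstein condensation at the lower spectral edge of the inverse susceptibility matrix \cite{Hastings,AM}. Braun and Aspelmeier \cite{BA} found such a transition on the Bethe lattice. They described the ground state by exponents, among them the exponent $\nu$ of the eigenvalue density $\rho(\lambda)\sim\lambda^\nu$. They expected their scaling laws to extend to finite dimensions, and the exponents to hold throughout the low temperature phase. This raises the question of whether there is a low temperature phase in three dimensions at all.

The accepted answer is that there is none. It rests on defect energy calculations \cite{Morris,LY}, on simulations at positive temperature \cite{LDY} and on field theory \cite{Viana}, which put the lower critical dimension at about six or higher (see also Ref.~\onlinecite{BWM}). If true, this is an effect of frustration, since the three-dimensional ferromagnet is ordered below a temperature independent of $m$ \cite{FSS}. The standard rigorous criteria for uniqueness of the Gibbs state \cite{FI,BM} do not use the signs of the couplings, so they cannot detect such an effect. Kupiainen's proof of exponential decay at large $m$ \cite{Kupiainen} concerns the ferromagnet above its spherical critical temperature. Arguments against order in three-dimensional vector spin glasses were given in Ref.~\onlinecite{SY}, but they fail if reflection symmetry is broken \cite{MG}. We know of no published proof that frustration forces a unique Gibbs state at low temperature in these models.

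In this work we give such a proof for symmetric bounded coupling distributions with sufficiently many weak bonds. The condition is met after an arbitrarily small admixture of weak bonds to any bounded symmetric density on $[-1,1]$. For these distributions the correlations of the $m=\infty$ model decay exponentially at every $T>0$. The order of the limits in $m$ and in the volume is known to matter \cite{LDY,BA}, so we also treat the physical order, in which the volume is infinite and $m$ is finite. For $T\ge T_0>0$ and $m\ge m_0(T_0)$ we obtain a unique Gibbs state. This excludes spin glass order, chiral order and phase coexistence of any kind.

The argument starts from gauge symmetry, which makes a correlation over a distance $r$ odd in each of about $r$ disjoint sets of couplings. Chatterjee \cite{Chatterjee} used this symmetry to prove disorder chaos for Ising ground states. At $m=\infty$ the resulting sensitivity competes with a deterministic bound on the response to changes of the spin lengths. In three dimensions this competition removes the low-lying spectrum of a finite block. We then show that a spectral gap in a block survives arbitrary boundary conditions, as well as the fluctuations present at finite $m$. Apart from this we use standard tools: Bernstein's inequalities, the Efron-Stein inequality, a Mermin-Wagner type twist, Agmon's weighted estimate, synchronous coupling of diffusions, and disagreement percolation \cite{BM}.

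Section~\ref{model} defines the model and states the results. In Sec.~\ref{response} we bound the response to the couplings, and in Sec.~\ref{spectrum} we apply this to the spectrum. Section~\ref{decay} passes from one block to all distances, and Sec.~\ref{finite} treats finite $m$. The theorems are deduced in Sec.~\ref{phase}, and Sec.~\ref{conclusion} discusses what is left open.

\section{Model}
\label{model}
Each site $x$ of the cubic lattice carries a spin $\sqrt m\,\sigma_x$, where $\sigma_x$ is a unit vector in $\mathbb R^m$. The Hamiltonian is
\begin{align}
\mathcal H=-m\sum_{\langle xy\rangle}J_{xy}\,\sigma_x\cdot\sigma_y ,
\end{align}
and $\beta=1/T$. The nearest-neighbour couplings are independent with a common distribution in $\mathcal P$, the set of symmetric probability measures on $[-1,1]$ with the weak topology. We write $E_J$ and $P_J$ for the disorder average and probability. Distances $|x|$ are measured in the maximum norm, and $B_r(x)=\{y:|y-x|\le r\}$. The Gibbs measure on a finite set $\Lambda$ with boundary condition $\tau$ is $\mu_\Lambda^\tau$. Inequalities between matrices are meant as quadratic forms.

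The $m=\infty$ model is defined on a torus of side $L\ge3$ with $N=L^3$ sites. For $m>N$ the Gram matrix of $N$ independent uniform unit vectors has density proportional to $\det^{(m-N-1)/2}$. By Laplace's method, the matrix $\langle\sigma_x\cdot\sigma_y\rangle$ converges as $m\to\infty$ to the maximizer $C$ of the strictly concave function $\beta\Tr JC+\ln\det C$ among positive definite matrices with unit diagonal. Thus $C$ is the unique solution of the equations \cite{BrayMoore}
\begin{align}
C=A^{-1}>0,\qquad A_{xy}=H_x\delta_{xy}-\beta J_{xy},\qquad C_{xx}=1 .
\label{saddle}
\end{align}
Up to a factor $T$, $A$ is the inverse susceptibility matrix. Let $\Gamma_L(\lambda)$ be the expected fraction of its eigenvalues in $(0,\lambda]$. Since $\Tr C=N$, we always have $\Gamma_L(\lambda)\le\lambda$.

We consider two properties of a set $I$ of temperatures.
\begin{itemize}
\item[(A)] There are $K,c>0$ such that $E_J|C_{xy}|\le Ke^{-c|x-y|}$ for all $T\in I$ and all $L,x,y$.
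\item[(B)] There is an $m_0$, and for each $m\ge m_0$ there are $K_m,c_m>0$, such that for all $T\in I$ and $r\ge1$
\begin{align}
E_J\sup_{\tau,\tau'}\big\|\mu^\tau_{B_{2r}(0)}-\mu^{\tau'}_{B_{2r}(0)}\big\|_{B_r(0)}\le K_me^{-c_mr}.
\label{mixing}
\end{align}
The norm is the total variation distance between the marginals on $B_r(0)$.
\end{itemize}
By the Borel-Cantelli lemma, (B) implies that for each $T\in I$ and $m\ge m_0$ the Gibbs state on $\mathbb Z^3$ is almost surely unique. Taking $\tau'=-\tau$ shows that $E_J|\langle\sigma_x\cdot\sigma_y\rangle|$ decays exponentially in this state.

We say that the distribution has \emph{weak bonds with exponent} $\gamma>0$ if, for some $K_0$,
\begin{align}
P_J(tJ_{xy}\in S)\le K_0\,t^{-\gamma}P_J(J_{xy}\in S)
\label{weak}
\end{align}
for all Borel sets $S$ and all $0<t\le1$. This holds if the density lies between two positive multiples of $|J|^{\gamma-1}$ on $[-1,1]$. For example, start from any bounded symmetric density on $[-1,1]$ and replace each coupling, with an arbitrarily small positive probability, by $V^7$ with $V$ uniform on $[-1,1]$. The result satisfies Eq.~\eqref{weak} with $\gamma=1/7$.

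\begin{theorem}
\label{main}
If the distribution belongs to $\mathcal P$ and has weak bonds with exponent $\gamma<1/6$, then (A) and (B) hold on $[T_0,\infty)$ for every $T_0>0$.
\end{theorem}

\begin{theorem}
\label{generic}
For every $T_0>0$, (A) and (B) hold on $[T_0,\infty)$ for an open dense set of distributions in $\mathcal P$. Hence they hold for all $T_0>0$ on a dense $G_\delta$ subset of $\mathcal P$.
\end{theorem}

Every symmetric density which is nonincreasing in $|J|$ satisfies Eq.~\eqref{weak} with $\gamma=1$. The next result therefore includes the uniform and truncated Gaussian distributions.

\begin{theorem}
\label{dichotomy}
Let the distribution belong to $\mathcal P$ and satisfy Eq.~\eqref{weak} for some $\gamma>0$, and fix $T>0$. Then either (A) and (B) hold at $T$, or there is $c>0$ such that for all large $L$
\begin{align}
c\lambda(\ln L)^{-36\gamma}\le\Gamma_L(\lambda)\le\lambda\qquad\text{for }L^{-1/40}\le\lambda\le1 .
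\label{marginal}
\end{align}
\end{theorem}

From now on we absorb $\beta$ into $J$ and assume $\beta\le\beta_0$ for a fixed $\beta_0\ge1$. Positive constants $K,c$ may change from line to line and depend on $\beta_0$. In Secs.~\ref{response} and \ref{spectrum} they may also depend on $K_0$, $\gamma$ and the integers $k,D$ appearing there.

\section{Response to the couplings}
\label{response}
Let $J^{z,t}$ be obtained from $J$ by multiplying the six couplings at the site $z$ by $t$. This amounts to changing the length of one spin. We set
\[
X_zf(J)=\frac{d}{dt}f(J^{z,t})\Big|_{t=1}.
\]
We write $\circ$ for the entrywise product of vectors or matrices, $\|\cdot\|_2$ for the Hilbert-Schmidt norm and $e_x$ for the coordinate vectors. We also put
\[
\Pi=C\circ C,\qquad G_s=(A+s)^{-1}\quad(s\ge0).
\]

\subsection{Linear response}
The diagonal of $AC=1$ gives $H_x=1+\sum_yJ_{xy}C_{xy}$. Hence $\|A\|\le K$ and $C\ge c$. By the Schur product theorem and $C_{xx}=1$, also $\Pi\ge c$. The Jacobian of $H\mapsto\diag C$ is $-\Pi$, so the solution of Eq.~\eqref{saddle} is smooth in $J$.

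\begin{lemma}
With $E_z=e_ze_z^T$ we have
\begin{align}
X_zA=E_zA+AE_z-2\diag(\Pi^{-1}e_z).
\label{XA}
\end{align}
Moreover, for all vectors $v,v'$,
\begin{align}
|\Pi^{-1}(v\circ v')|^2\le K\,(v\cdot Av)(v'\cdot Av').
\label{bessel}
\end{align}
\end{lemma}

\begin{pf}
Since $X_zJ=E_zJ+JE_z$, we have $X_zA=E_zA+AE_z+\diag h$ for some vector $h$. Therefore $X_zC=-CE_z-E_zC-C(\diag h)C$. The diagonal of this matrix vanishes, so $\Pi h=-2e_z$.

Next let $w=\Pi^{-1}(v\circ v')$. We have $\|C^{1/2}(\diag w)C^{1/2}\|_2^2=w\cdot\Pi w$, and thus
\[
w\cdot\Pi w=v\cdot(\diag w)v'\le|A^{1/2}v|\,|A^{1/2}v'|\,(w\cdot\Pi w)^{1/2}.
\]
Together with $\Pi\ge c$ this gives Eq.~\eqref{bessel}.
\end{pf}

For $G=G_s$ and $k\ge1$, Eq.~\eqref{XA} yields
\begin{align}
X_z(G^k)_{0y}=\sum_{\substack{i+j=k+1\\ i,j\ge1}}\Big[2\Pi^{-1}(G^ie_0\circ G^je_y)-AG^ie_0\circ G^je_y-G^ie_0\circ AG^je_y\Big]_z .
\label{XG}
\end{align}

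\subsection{Removing a spin}
We need to integrate the response from $t=1$ down to $t=0$, where the spin is removed. Very small $t$ corresponds to unlikely couplings, and we bridge this range by analyticity.

\begin{lemma}
\label{analytic}
For every $s\ge0$ and $z$, the entries of $G_s(J^{z,t})$ extend holomorphically to the strip $|\mathrm{Im}\,t|<1/(72\beta_0)$, where they are bounded by $4/3$.
\end{lemma}

\begin{pf}
Fix a real $t_0$ and let $A,C,G_s$ belong to $J^{z,t_0}$. Write $\hat M=C^{1/2}MC^{1/2}$ and $V=J^{z,t}-J^{z,t_0}$. The vectors $C^{1/2}e_x$ have unit length, so $\|\hat V\|_2\le1/6$ for $|t-t_0|<1/(72\beta_0)$. Let $\mathcal D$ be the orthogonal projection onto the space of all $\hat h$ with $h$ complex and diagonal. Consider the equation
\[
Y=(1-\mathcal D)\hat V-\mathcal D\big[Y^2(1-Y)^{-1}\big].
\]
On the ball $\|Y\|_2\le1/4$ the last term has norm at most $1/12$ and Lipschitz constant at most $\sum_{j\ge2}j4^{1-j}=7/9$. Iteration therefore gives a solution $Y(t)$ in this ball, holomorphic in $t$ and real symmetric for real $t$.

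The solution has the form $Y=\hat V-\hat h$. Hence $A(t)=A^{1/2}(1-Y)A^{1/2}=A-V+h$ has off-diagonal part $-J^{z,t}$. The equation also gives $\mathcal D[(1-Y)^{-1}-1]=0$, which says that $A(t)^{-1}$ has unit diagonal. For real $t$ we have $A(t)>0$, so $A(t)$ is the solution of Eq.~\eqref{saddle}. Finally,
\[
(A(t)+s)^{-1}=G_s^{1/2}(1-SYS)^{-1}G_s^{1/2},\qquad S=(AG_s)^{1/2}\le1 .
\]
Its entries are bounded by $4/3$ because $(G_s)_{xx}\le1$. The extensions from different $t_0$ agree on overlaps, since they agree on the real axis.
\end{pf}

A gauge transformation $J_{xy}\to\varepsilon_x\varepsilon_yJ_{xy}$ with $\varepsilon_x=\pm1$ multiplies $(G_s)_{xy}$ by $\varepsilon_x\varepsilon_y$. It also preserves the distribution of the disorder. In what follows we set
\[
\Theta=(\ln L)^{6\gamma}.
\]

\begin{lemma}
\label{poincare}
Assume Eq.~\eqref{weak} and fix $k,D$. Let $f$ be a real polynomial of degree at most $k$ in the entries of $G_s$, whose coefficients have absolute sum at most $L^k$. If $f$ is gauge invariant, then
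\begin{align}
\mathrm{Var}_Jf\le K\Theta\,E_J\sum_z(X_zf)^2+L^{-D}.
\label{even}
\end{align}
If instead $f\to\varepsilon_0\varepsilon_yf$ under gauge transformations, with $|y|\ge2$, then
\begin{align}
E_Jf^2\le\frac{K\Theta}{|y|}\,E_J\sum_{z\ne0,y}(X_zf)^2+L^{-D}.
\label{odd}
\end{align}
\end{lemma}

\begin{pf}
Fix $z$, with $z\ne0,y$ in the second case. The function $\phi(t)=f(J^{z,t})$ is even by gauge symmetry. By Lemma~\ref{analytic} it is bounded by $(4L/3)^k$ in a fixed strip.

We use two classical results of Bernstein \cite{DL}. First, a function which is holomorphic and bounded by $M$ in a fixed neighbourhood of $[-1,1]$ is approximated on $[-1,1]$ within $KMe^{-cn}$ by a polynomial of degree less than $n$. Second, a polynomial $p$ of degree at most $n$ obeys $|p'(t)|\le n(1-t^2)^{-1/2}\|p\|$, where $\|p\|$ is the maximum of $|p|$ on $[-1,1]$.

Apply the first result to $\phi'$, take the odd part and integrate. This gives an even polynomial $p$ of degree at most $n$ with $p(0)=0$ and $|p'-\phi'|\le\epsilon:=KL^ke^{-cn}$ on $[-1,1]$. By the second result, $|p|\le\|p\|/2$ on $[0,1/(4n)]$. Hence $\|p\|\le2\int_{1/(4n)}^1|p'|\,dt$, and
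\[
|\phi(1)-\phi(0)|\le2\int_{1/(4n)}^1|\phi'(t)|\,dt+3\epsilon .
\]
Now $\phi'(t)=t^{-1}(X_zf)(J^{z,t})$. Applying Eq.~\eqref{weak} to the six couplings at $z$ gives $E_J\phi'(t)^2\le Kt^{-2-6\gamma}E_J(X_zf)^2$. We take $n$ of order $\ln L$ with a large enough prefactor and use Minkowski's inequality. The result is
\begin{align}
E_J\big(f(J)-f(J^{z,0})\big)^2\le K\Theta\,E_J(X_zf)^2+L^{-D-5}.
\label{removal}
\end{align}

The Efron-Stein inequality \cite{BLM} bounds the variance of a function $f$ of independent variables $J_e$ by $\sum_eE_J(f-f_e)^2$, where $f_e$ is any function not depending on $J_e$. We choose $f_e=f(J^{z,0})$ with $z$ an endpoint of the bond $e$. Summing Eq.~\eqref{removal} gives Eq.~\eqref{even}.

In the second case, let $1\le j<|y|$. Reversing the signs of all couplings which leave $B_j(0)$ reverses the sign of $f$. The average of $f$ over these couplings alone is therefore zero. The Efron-Stein inequality in these couplings gives
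\[
E_Jf^2\le6\sum_{|z|=j}E_J\big(f(J)-f(J^{z,0})\big)^2 .
\]
Averaging over $j$ proves Eq.~\eqref{odd}.
\end{pf}

\section{Spectrum of the inverse susceptibility matrix}
\label{spectrum}
In this section we assume Eq.~\eqref{weak} and take $L$ large. Define
\[
M_k(s)=E_J(G_s^k)_{00},\qquad q(s)=1-M_1(s)=s\,E_J(CG_s)_{00}.
\]
The function $q(s)$ measures the part of the spin length carried by eigenvalues below about $s$. It is increasing, $q'=M_2$, and $cs\le q(s)\le1$ for $s\le1$.

For $L^{-1}\le s\le1$ we introduce the length $R=\lceil K_1s^{-1/2}\rceil<L/2$. Let $\psi$ be the normalized function proportional to $\prod_i\sin(\pi x_i/(R+1))$ on $\{1,\dots,R\}^3$ and zero elsewhere, and let $\omega_{xy}=\sum_z\psi(z+x)\psi(z+y)$. Then $0\le\omega_{xy}\le1$, $\omega_{xx}=1$, and $\omega_{xy}=0$ for $|x-y|\ge R$. On nearest neighbours $\omega_{xy}=1-\eta$, where $\eta=1-\cos(\pi/(R+1))$. We fix $K_1\ge1$ so large that
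\[
\omega\circ A=(1-\eta)A+\eta\diag H\le A+s .
\]
The Fourier transform of $\omega$ is nonnegative. Hence $\omega\circ M$ is an average of the matrices $U_\theta MU_\theta^*$ with $U_\theta=\diag(e^{i\theta\cdot x})$. If $Av=\lambda v$ and $|v|=1$, Jensen's inequality gives
\[
v\cdot(\omega\circ G_s^k)v\ge\big(v\cdot(\omega\circ A)v+s\big)^{-k}\ge2^{-k}(\lambda+s)^{-k}.
\]
For every nonnegative function $F$ of $A$, translation invariance then yields
\begin{align}
2^{-k}E_J(FG_s^k)_{00}\le\sum_{|y|<R}\omega_{0y}\,E_J\,F_{0y}(G_s^k)_{0y}.
\label{twist}
\end{align}

We will also split the spectrum at the intermediate value $u=s^{1/16}\ge R^{-1/8}$. Let $P$ be the spectral projection of $A$ on $(0,u]$, and let $\bar P=1-P$. Then
\begin{align}
p_x:=(PC)_{xx}\le2\big(1-(G_u)_{xx}\big),\qquad E_Jp_x\le2q(u).
\label{px}
\end{align}

\subsection{Weight of the low eigenvalues}
\begin{lemma}
\label{weight}
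For $L^{-1}\le s\le1$ we have $q(s)^2\le K\Theta\,q(s^{1/16})\,sq'(s)$.
\end{lemma}

\begin{pf}
For $z\ne0,y$, Eq.~\eqref{XG} gives $X_zC_{0y}=2[\Pi^{-1}(Ce_0\circ Ce_y)]_z$. We decompose
\[
Ce_0\circ Ce_y=PCe_0\circ Ce_y+\bar PCe_0\circ PCe_y+\bar PCe_0\circ\bar PCe_y .
\]
By Eq.~\eqref{bessel}, the first two terms contribute at most $K(p_0+p_y)$ to $\sum_{z\ne0,y}(X_zC_{0y})^2$. The squared norm of the third term, summed over all $y$, is at most $u^{-4}$, and $\|\Pi^{-1}\|\le K$. In three dimensions $\sum_{0<|y|<R}|y|^{-1}\le KR^2$, so Eq.~\eqref{odd} gives
\[
\chi:=\sum_{|y|<R}E_JC_{0y}^2\le K\Theta\big(R^2q(u)+u^{-4}\big)\le K\Theta\,q(u)/s .
\]
On the other hand, Eq.~\eqref{twist} with $F=C$ and $k=1$, followed by the Cauchy-Schwarz inequality, gives $q(s)/(2s)\le(\chi M_2(s))^{1/2}$. The two bounds together prove the lemma.
\end{pf}

Let $0<\delta\le1$. Integrating $q'/q^2$ from $L^{-\delta}$ to $L^{-\delta/2}$, we find
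\[
q(L^{-\delta})\le\frac{K\Theta}{\delta\ln L}\,q(L^{-\delta/32}).
\]
If $\gamma<1/6$, the prefactor is a negative power of $\ln L$. A fixed number of iterations then shows that
\begin{align}
\Theta\,q(L^{-1/32})\to0\qquad(L\to\infty,\ \gamma<1/6).
\label{small}
\end{align}

\subsection{Opening of a gap}
Equation~\eqref{small} still leaves room for a power of $L$ of eigenvalues below $1/L$. We now show that with high probability there are none. The reason is that once $\Theta q$ is small, every moment $M_{2k-1}(s)$ varies slowly with $s$.

\begin{lemma}
\label{moments}
Fix $k\ge1$. For large $L$ and $L^{-1}\le s\le L^{-1/2}$,
\[
sM_{2k}(s)\le K\Theta\,q(s^{1/16})\,M_{2k-1}(s).
\]
\end{lemma}

\begin{pf}
Write $G=G_s$ and $g_j(x)=(G^j)_{xx}$. These are the moments of a probability measure on $[0,\infty)$, so $g_ig_j\le g_{i+j}$. By Eq.~\eqref{twist} with $F=G^k$,
\begin{align}
2^{-k}M_{2k}\le\sum_{|y|<R}E_J(G^k)_{0y}^2 .
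\label{start}
\end{align}
We have $(G^k)_{0y}^2\le g_{2k-1}(0)g_1(y)\le g_{2k-1}(0)$. The sites with $|y|\le R^{1/2}$ therefore contribute at most $KR^{3/2}M_{2k-1}$.

For the other sites we use Eqs.~\eqref{odd} and \eqref{XG}, with the decomposition
\begin{align}
G^ie_0\circ G^je_y=\bar PG^ie_0\circ G^je_y+PG^ie_0\circ\bar PG^je_y+PG^ie_0\circ PG^je_y .
\label{split}
\end{align}
Suppose that $F,F'$ are functions of $A$ with $0\le F\le G^a$, $0\le F'\le G^b$ and $a+b=k$. Translation invariance gives
\[
E_J\sum_y|Fe_0\circ F'e_y|^2=E_J\sum_zF_{0z}^2(F'^2)_{zz}=E_J(F^2)_{00}(F'^2)_{00}\le M_{2k}.
\]
Since $AG^i\le G^{i-1}$ and $u\bar PG^i\le G^{i-1}$, this applies to the last two terms of Eq.~\eqref{XG} and to the first two terms of Eq.~\eqref{split}. Their total contribution to Eq.~\eqref{start} is at most
\[
K\Theta R^{-1/2}u^{-2}M_{2k}\le K\Theta R^{-1/4}M_{2k}.
\]
As $R\ge L^{1/4}$, it can be absorbed in the left hand side.

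For the last term of Eq.~\eqref{split} we use Eq.~\eqref{bessel}. For $a,b\ge0$ and $i+j=k+1$ we have $a^{2i-1}b^{2j-1}\le a^{2k-1}b+ab^{2k-1}$. Integrating this against the spectral measures at $0$ and $y$ gives
\[
|\Pi^{-1}(PG^ie_0\circ PG^je_y)|^2\le K(PG^{2i-1})_{00}(PG^{2j-1})_{yy}\le K\big[g_{2k-1}(0)\,p_y+p_0\,g_{2k-1}(y)\big].
\]
With Eq.~\eqref{px} and translation invariance, we arrive at
\begin{align}
M_{2k}\le KR^{3/2}M_{2k-1}+K\Theta\,E_J\big[g_{2k-1}(0)Z\big]+K,
\qquad Z=\sum_{0<|y|<R}\frac{1-(G_u)_{yy}}{|y|}.
\label{almost}
\end{align}

Here $E_JZ\le KR^2q(u)$, and it remains to show that $Z$ is concentrated. Let $a$ be the diagonal matrix of the weights $1/|y|$ in $Z$, so that $\|a\|_2^2\le KR$. By Eq.~\eqref{XA},
\[
X_zZ=2(AG_uaG_u)_{zz}-2\big[\Pi^{-1}\diag(G_uaG_u)\big]_z .
\]
Hence $\Theta\sum_z(X_zZ)^2\le K\Theta u^{-4}R\le KR^2$. Put $Y=Z-E_JZ$. Equation~\eqref{even} applied to $Y^j$ gives
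\[
E_JY^{2j}\le K_jR^2E_JY^{2j-2}+(E_JY^j)^2+1 .
\]
H\"older's inequality and induction over $j=1,2,4,\dots$ yield $E_JY^{2j}\le K_jR^{2j}$. Thus $P_J(Y>R^{3/2})$ is smaller than any power of $1/L$. Since $0\le g_{2k-1}Z\le KL^{2k}$, we conclude that
\[
E_J\big[g_{2k-1}(0)Z\big]\le K\big(R^2q(u)+R^{3/2}\big)M_{2k-1}+1 .
\]
We insert this into Eq.~\eqref{almost} and use $q(u)\ge cR^{-1/8}$, $M_{2k-1}\ge c$ and $R^2\le K/s$.
\end{pf}

Let $\lambda_1$ be the smallest eigenvalue of $A$, and define
\[
b_L=P_J(\lambda_1\le22/L).
\]

\begin{lemma}
\label{gap}
There is $c_*>0$ such that, for all large $L$, the inequality $\Theta\,q(L^{-1/32})\le c_*$ implies
\begin{align}
b_L<L^{-10^5}.
\label{criterion}
\end{align}
\end{lemma}

\begin{pf}
Fix $k=10^5+5$. If $c_*$ is small, Lemma~\ref{moments} gives
\[
-\frac{d\ln M_{2k-1}}{d\ln s}=(2k-1)\frac{sM_{2k}}{M_{2k-1}}\le1\qquad\text{for }L^{-1}\le s\le L^{-1/2}.
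\]
Hence $M_{2k-1}(L^{-1})\le L^{1/2}M_{2k-1}(L^{-1/2})\le L^k$. Markov's inequality for $\Tr G_{1/L}^{2k-1}$ now gives $b_L\le(23/L)^{2k-1}L^{3+k}=KL^{4-k}$.
\end{pf}

\section{Decay of correlations for $m=\infty$}
\label{decay}
In this section and the next the distribution is any element of $\mathcal P$, and the constants depend only on $\beta_0$.

Fix a large integer $\ell$ and put $n=\lfloor\ell/21\rfloor$. The \emph{block} $B=B(x)$ is a cube of side $\ell$ with $B_{10n}(x)\subset B\subset B_{11n-1}(x)$. We omit the centre $x$ when it is fixed. We close the block into a torus, using the couplings which leave it in the three positive directions as the periodic bonds. Let $A^0$, $C^0$ and $H^0$ solve Eq.~\eqref{saddle} on this torus. We call $x$ \emph{good} if $A^0\ge1/n$, and \emph{bad} otherwise. This depends only on the couplings in $B_{11n}(x)$, and $P_J(x\text{ is bad})\le b_\ell$.

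The numbers $H_y$ of a larger system depend on all of its couplings. We must therefore show that the gap of a good block cannot be destroyed from outside. We begin with a weighted estimate of Agmon type. A subscript $U$ denotes the principal submatrix on $U$.

\begin{lemma}
\label{agmon}
Let $n\le k\le9n$, $U\subset B_k$, $M\ge1$ and $\zeta\ge0$. Let $\mathsf A$ be a matrix on $B_{k+1}$ with off-diagonal part $-J$ and diagonal bounded by $K$. Let $W_y$, $y\in B_{k+1}$, be vectors with $|W_y|\le M$ which vanish on $B_k\setminus U$. Both $W$ and the diagonal of $\mathsf A$ may be random, with average $\langle\cdot\rangle$. Suppose that $\langle W_y\cdot(\mathsf AW)_y\rangle\le\zeta$ for all $y\in U$, and that $\mathsf A_U\ge1/(8n)$ with probability at least $1-\zeta$. Then
\[
\langle|W_y|^2\rangle\le Kn^4M^2\big(\zeta+e^{-c\sqrt n}\big)\qquad\text{for }y\in B_{k-n}.
\]
\end{lemma}

\begin{pf}
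Let $\chi_y=\exp(-\theta\,\mathrm{dist}(y,B_{k-n}))$ on $B_k$, and $\chi_y=0$ outside. We have the identity
\[
\sum_y\chi_yW_y\cdot(\mathsf A\chi W)_y=\sum_y\chi_y^2\,W_y\cdot(\mathsf AW)_y+\sum_{\langle yz\rangle}J_{yz}(\chi_y-\chi_z)^2\,W_y\cdot W_z .
\]
Put $S=\langle\sum_y\chi_y^2|W_y|^2\rangle$. We average the identity and separate the bonds inside $B_k$ from those which leave it. For $\theta\le1$ this gives
\[
\frac{S}{8n}\le Kn^3M^2\zeta+K\theta^2S+Kn^2M^2e^{-2\theta n}.
\]
Now take $\theta$ to be a small multiple of $n^{-1/2}$.
\end{pf}

For unit vectors $\sigma_y$ of any dimension, define
\[
H_y(\sigma)=1+\sum_zJ_{yz}\,\sigma_y\cdot\sigma_z,\qquad A(\sigma)=\diag H(\sigma)-J,\qquad \xi_y=\sum_zA(\sigma)_{yz}\,\sigma_z .
\]
Then $\xi_y\cdot\sigma_y=1$. We call $\sigma$ \emph{balanced} on $U\subset B$ if
\begin{align}
|\xi_z\cdot\sigma_y|<n^{-20}\qquad\text{for all }z\in U,\ y\in B_{11n}\setminus\{z\}.
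\label{balanced}
\end{align}
This is a local and approximate form of the equation $AC=1$.

\begin{lemma}
\label{rigid}
Let $\ell$ be large. If $\sigma$ is balanced on $U$, then $A(\sigma)_U\ge-Kn^{-17}$. If $x$ is good and $\sigma$ is balanced on $B$, then $A(\sigma)_{B_{7n}}\ge1/(2n)$.
\end{lemma}

\begin{pf}
For $y,z\in U$ we have $\xi_y\cdot\xi_z=A(\sigma)_{yz}+O(n^{-20})$. A Gram matrix is nonnegative, which proves the first claim.

For the second claim, define $W_y=\sigma_y-\sum_{z\in B}C^0_{yz}\xi_z$ on $B$. Then $|W_y|\le Kn^3$. Since $C^0_{yy}=1$ and $\xi_y\cdot\sigma_y=1$,
\[
W_y\cdot\sigma_y=-\sum_{z\ne y}C^0_{yz}\,\xi_z\cdot\sigma_y=O(n^{-17}).
\]
On $B_{9n}$ we also have
\begin{align}
(A^0W)_y=(A^0\sigma)_y-\xi_y=\big(H^0_y-H_y(\sigma)\big)\sigma_y .
\label{AW}
\end{align}
Thus $A^0W$ is parallel to the spin at each site, while $W$ is almost perpendicular to it, and $W_y\cdot(A^0W)_y\le Kn^{-17}$. Lemma~\ref{agmon} with $U=B_{9n}$ gives $|W_y|^2\le Kn^{-7}$ on $B_{8n}$. By Eq.~\eqref{AW}, $|H_y(\sigma)-H^0_y|\le Kn^{-7/2}$ on $B_{7n}$. The claim follows from $A^0\ge1/n$.
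\end{pf}

\begin{lemma}
\label{finitesize}
There is an $\ell_0(\beta_0)$ such that, if $b_\ell<\ell^{-10^5}$ for one $\ell\ge\ell_0$, then (A) holds with constants depending only on $\ell$. Conversely, (A) implies that $b_L\to0$, at a rate depending only on the constants in (A).
\end{lemma}

\begin{pf}
We may assume $L\ge100n$, since $|C_{xy}|\le1$ covers the smaller tori. Choose unit vectors with $\sigma_x\cdot\sigma_y=C_{xy}$. Then $A(\sigma)=A$, and $\sigma$ is balanced on every block. So $A\ge1/(2n)$ on $B_{7n}(x)$ whenever $x$ is good.

For a set of sites $\Lambda$ let $G^\Lambda=(A_\Lambda)^{-1}$, extended by zero. Since $0\le G^\Lambda\le C$, its entries are bounded by one. If $x$ is good and $|v-x|=2n$, we apply Lemma~\ref{agmon} to $W_y=G^\Lambda_{yv}$, with $k=n$ and $U=\Lambda\cap B_n(x)$. It follows that for all $\Lambda$, all $x$ and $|v-x|=2n$,
\[
|G^\Lambda_{xv}|\le w_x:=\mathbf 1\{x\text{ is bad}\}+Kn^2e^{-c\sqrt n}.
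\]
For large $\ell$ we have $E_Jw_x\le2\ell^{-10^5}$.

For $y\notin B_{2n}(x)$ the resolvent identity reads
\[
G^\Lambda_{xy}=\sum_{v\in B_{2n}(x),\ x'\notin B_{2n}(x)}G^\Lambda_{xv}\,J_{vx'}\,G^{\Lambda\setminus B_{2n}(x)}_{x'y}.
\]
Starting from $C_{xy}$, we iterate it $j=\lfloor|x-y|/(2n+1)\rfloor$ times. There are at most $(Kn^2)^j$ terms. In a nonzero term the successive centres $x_0=x,x_1,\dots,x_{j-1}$ have mutual distances greater than $2n$, because each step deletes a cube. At most $23^3$ centres lie within distance $22n$ of any one of them. We can therefore select at least $j/23^3$ centres whose variables $w_{x_i}$ are independent. Bounding the other Green functions by one, we obtain
\[
E_J|C_{xy}|\le(Kn^2)^j\big(2\ell^{-10^5}\big)^{j/23^3}\le e^{-j}.
\]

For the converse, note that
\[
\lambda_1^{-1}\le\max_x\sum_y|C_{xy}|\le KL^{3/4}+\sum_{|x-y|>L^{1/4}}|C_{xy}| .
\]
By (A), the average of the last sum tends to zero.
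\end{pf}

\section{Finite number of components}
\label{finite}
In this section we prove the following.

\begin{lemma}
\label{transfer}
If $b_\ell\to0$ as $\ell\to\infty$, uniformly on a set of temperatures $I\subset[1/\beta_0,\infty)$, then (B) holds on $I$.
\end{lemma}

We take $m$ large and use blocks with $n=\lceil(\ln m)^3\rceil$ and $\ell=21n$.

\subsection{Mixing in a good block}
We first show that equilibrium configurations are balanced. Given all other spins, $\sigma_z$ has density proportional to $e^{mh\cdot\sigma_z}$, where $h=\sum_{z'}J_{zz'}\sigma_{z'}$. Fix $y\ne z$ and let $Y=\xi_z\cdot\sigma_y-\sigma_z\cdot\sigma_y/m$. Let $\partial$ be the derivative in $\sigma_z$ along the tangent field $\sigma_y-(\sigma_y\cdot\sigma_z)\sigma_z$, whose divergence is $-(m-1)\sigma_y\cdot\sigma_z$. Integration by parts on the sphere gives $\langle\partial\Phi\rangle=m\langle Y\Phi\rangle$. With $\Phi=e^{tY}$ and $|\partial Y|\le K$, this integrates to $\langle e^{tY}\rangle\le e^{Kt^2/m}$. Each inequality in Eq.~\eqref{balanced} therefore fails with probability at most $2\exp(-cmn^{-40})$. For every $U\subset B$ and every $\tau$ we obtain
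\begin{align}
\mu_U^\tau(\sigma\text{ is not balanced on }U)\le e^{-2\sqrt m}.
\label{unbalanced}
\end{align}

We divide $\mathbb Z^3$ into the \emph{cells} $B_n(x)$ with $x\in(2n+1)\mathbb Z^3$. A cell is good or bad according to its centre. A \emph{pattern} for the cell at $x$ is a set $F$ obtained by intersecting $B(x)$ with a union of other cells. The number of patterns is bounded by an absolute constant.

Put $U=B\setminus F$. We call the values $\sigma_F$ \emph{typical} if they have an extension $\tau$ to the complement of $U$ such that
\begin{align}
\mu_U^\tau(\sigma\text{ is balanced on all of }B)>1-e^{-\sqrt m}.
\label{typical}
\end{align}
This is an open condition on $\sigma_F$. A cell is \emph{wild} in a configuration $\sigma$ if $\sigma_F$ is not typical for one of its patterns. Wildness depends only on the spins in $B$. Equation~\eqref{unbalanced} for the whole block, together with Markov's inequality for the conditional probability given $\sigma_F$, shows that
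\begin{align}
\mu_B^\tau(\text{the cell is wild})\le Ke^{-\sqrt m}\qquad\text{for every }\tau .
\label{wild}
\end{align}

\begin{lemma}
\label{cell}
Let $x$ be good, let $F$ be a pattern and let $\sigma_F$ be typical. For large $m$, any two extensions $\tau,\tau'$ of $\sigma_F$ satisfy $\|\mu_U^\tau-\mu_U^{\tau'}\|_{B_n(x)}\le1/m$.
\end{lemma}

\begin{pf}
By the triangle inequality it suffices to obtain the bound $1/(2m)$ when $\tau$ satisfies Eq.~\eqref{typical}. Consider the Langevin dynamics
\[
d\sigma_y=-(\xi_y-\sigma_y/m)\,dt+\sqrt{2/m}\,(1-\sigma_y\sigma_y^T)\,d\mathsf b_y,\qquad y\in U,
\]
in It\^o form, with independent standard Brownian motions $\mathsf b_y$ in $\mathbb R^m$. It is an elliptic diffusion on a product of spheres, and its only invariant distribution is the Gibbs measure. We run two copies $\sigma,\sigma'$ with boundary conditions $\tau,\tau'$ and the same noise. By compactness the pair has a stationary distribution $\langle\cdot\rangle$. Its marginals are $\mu_U^\tau$ and $\mu_U^{\tau'}$.

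Let $W=\sigma-\sigma'$, which vanishes on $F$. We have $\|\sigma_y\sigma_y^T-\sigma_y'\sigma_y'^T\|_2^2\le2|W_y|^2$. It\^o's formula for $|W_y|^2$ and stationarity then give
\[
\langle W_y\cdot(\xi_y-\xi'_y)\rangle\le\frac3m\langle|W_y|^2\rangle,\qquad y\in U .
\]
For unit vectors, $W_y\cdot\sigma_y=-W_y\cdot\sigma'_y=|W_y|^2/2$. The last inequality can therefore be written as
\[
\langle W_y\cdot(\mathsf AW)_y\rangle\le0,\qquad \mathsf A=\frac{A(\sigma)+A(\sigma')}2-\frac3m .
\]

By Eqs.~\eqref{typical} and \eqref{unbalanced}, with probability at least $1-2e^{-\sqrt m}$ the first copy is balanced on $B$ and the second is balanced on $U$. On this event Lemma~\ref{rigid} gives, on $U\cap B_{7n}$,
\[
\mathsf A\ge\frac1{4n}-Kn^{-17}-\frac3m\ge\frac1{8n}.
\]
Lemma~\ref{agmon} with $k=7n$ yields $\langle|W_y|^2\rangle\le Kn^4e^{-c\sqrt n}$ on $B_{6n}$.

Given the spins outside the cell, the two Hamiltonians for the cell differ by at most $Km\sum_{|y-x|=n+1}|W_y|$. The two conditional distributions differ in total variation by at most a constant times this amount. Averaging gives the bound $Kmn^4e^{-c\sqrt n}$, which is less than $1/(2m)$ for large $m$.
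\end{pf}

\subsection{Influence of the boundary}
We now prove Lemma~\ref{transfer} by a variant of disagreement percolation \cite{BM}. Let $\Lambda=B_{2r}(0)$. We may assume $r\ge100n$. By continuity we can choose $\tau,\tau'$ as measurable functions of $J$ which attain at least half the supremum in Eq.~\eqref{mixing}. For fixed $J$ we couple $\mu_\Lambda^\tau$ and $\mu_\Lambda^{\tau'}$ as follows.

Initially we \emph{mark} all cells whose block is not contained in $\Lambda$. All other cells are unvisited. As long as possible, we visit an unvisited cell which shares a face with a marked cell, and apply one of two rules.
\begin{enumerate}
\item If the cell is bad, or if its block meets a cell which has already failed, we mark it and leave its spins unrevealed.
\item Otherwise we reveal its spins in both copies. We use an optimal coupling of the two conditional distributions given the spins revealed so far. If the results differ, the cell has \emph{failed} and we mark it.
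\end{enumerate}
When this process stops, the unvisited cells are enclosed by revealed cells on which the copies agree. By the Markov property we can sample them identically. Finally we sample all remaining spins from their conditional distributions. Each copy has the correct distribution, and the copies agree outside the marked cells.

When a cell is revealed, the previously revealed sites in its block form a pattern $F$ on which the copies agree. Both conditional distributions are mixtures of the measures in Lemma~\ref{cell}. If $\sigma_F$ is typical, the cell therefore fails with conditional probability at most $1/m$. We call such a failure \emph{unlucky}. Every other failed cell is wild in the first copy. Thus every cell marked during the process has its centre within distance $12n$ of the centre of a visited cell which is bad, wild or unlucky.

Consider $i$ prescribed cells whose blocks lie in $\Lambda$ and whose cubes $B_{11n}$ are disjoint. They are all bad with probability at most $b_\ell^i$, by independence. They are all wild with probability at most $(Ke^{-\sqrt m})^i$, by Eq.~\eqref{wild} and successive conditioning. They are all unlucky with probability at most $m^{-i}$. Let $\epsilon_m$ be the largest of $b_\ell$, $Ke^{-\sqrt m}$ and $1/m$. Then $\epsilon_m\to0$ uniformly on $I$.

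Suppose the copies differ on $B_r(0)$. Then there is a self-avoiding path of $j=\lfloor r/(3n)\rfloor$ cells, all marked during the process, which starts at a cell meeting $B_r(0)$. Near this path we can select at least $cj$ cells with disjoint cubes $B_{11n}$ which are all bad, all wild or all unlucky. There are at most $Kr^3K^j$ choices of path, selection and type. Here $K$ and $c$ do not depend on $m$. The probability of a difference on $B_r(0)$, averaged over $J$, is therefore at most $Kr^3(K\epsilon_m^c)^j$. For large $m$ this is at most $Kr^3e^{-j}$, which proves Eq.~\eqref{mixing} and Lemma~\ref{transfer}.

\section{Absence of a phase transition}
\label{phase}
Let $\beta_0=\max(1,1/T_0)$. Let $\mathcal U\subset\mathcal P$ be the set of distributions such that, for every $\beta\in[0,\beta_0]$, there is an $\ell\ge\ell_0(\beta_0)$ with $b_\ell<\ell^{-10^5}$.

The event defining $b_\ell$ is closed and involves finitely many couplings. Hence $b_\ell$ is upper semicontinuous jointly in the distribution and in $\beta$. By compactness of $[0,\beta_0]$, the set $\mathcal U$ is open, and for each of its members finitely many values of $\ell$ suffice. Lemmas~\ref{finitesize} and \ref{transfer} show that every member of $\mathcal U$ satisfies (A) and (B) on $[T_0,\infty)$.

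If Eq.~\eqref{weak} holds with $\gamma<1/6$, then Eq.~\eqref{small} and Lemma~\ref{gap} show that the distribution belongs to $\mathcal U$. This proves Theorem~\ref{main}.

Bounded densities are weakly dense in $\mathcal P$, and so are the mixtures described after Eq.~\eqref{weak}. Hence $\mathcal U$ is dense. Since $\mathcal P$ is compact and metrizable, Baire's theorem completes the proof of Theorem~\ref{generic}.

For Theorem~\ref{dichotomy}, suppose first that $\Theta q(L^{-1/32})\le c_*$ for arbitrarily large $L$. Then Lemmas~\ref{gap}, \ref{finitesize} and \ref{transfer} give (A) and (B) at $T$. Otherwise $q(s)\ge c_*/\Theta$ for all large $L$ and all $s\ge L^{-1/32}$. Lemma~\ref{weight} then gives $sM_2(s)\ge c_1\Theta^{-3}$ for $L^{-1/32}\le s\le1$, with some $0<c_1\le1$. Splitting the spectrum at $\lambda$ and using $\Tr C=N$, we also have
\[
sM_2(s)\le\frac{\Gamma_L(\lambda)}s+\frac s\lambda .
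\]
For $L^{-1/40}\le\lambda\le1$ and large $L$ we may choose $s=c_1\lambda\Theta^{-3}/2$. This yields $\Gamma_L(\lambda)\ge c_1^2\lambda\Theta^{-6}/4$, which is Eq.~\eqref{marginal}.

\section{Conclusion}
\label{conclusion}
For bounded symmetric disorder with weak bond exponent $\gamma<1/6$, and for a dense $G_\delta$ set of symmetric distributions on $[-1,1]$, the low temperature phase found on the Bethe lattice \cite{BA} does not exist on the cubic lattice. At $m=\infty$ the correlation length and the spin glass susceptibility are finite at every $T>0$. At finite $m$, the temperatures at which the Gibbs state can fail to be unique are confined to an interval which shrinks to zero as $m\to\infty$. We have no useful estimate of $m_0$, and nothing is implied for XY or Heisenberg spins.

We have not proved this for the Gaussian, uniform or $\pm J$ distributions. The weak bond condition enters only through the factor $(\ln L)^{6\gamma}$ in Lemma~\ref{poincare}. In three dimensions this factor has to be beaten by the single logarithm gained from integrating Lemma~\ref{weight}. For bounded symmetric unimodal densities, Theorem~\ref{dichotomy} shows that any exception has $\nu=0$ up to logarithms, unlike the value $\nu=1/2$ of the fully connected model. Sections~\ref{decay} and \ref{finite} apply to every distribution in $\mathcal P$, including $\pm J$. At a given temperature they reduce both (A) and (B) to the single estimate \eqref{criterion} on one sufficiently large torus.

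\end{document}
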